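# Exact Coordinated Navigation of Underactuated Cross-Domain Fleets at Any Mean Pace via a Retimed Virtual Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether one shared virtual coordinate can exactly coordinate unmanned aerial vehicles (UAVs) and underactuated unmanned surface vehicles (USVs) once the sway dynamics are taken into account. The UAVs are double integrators. The USVs obey the standard diagonal model with known parameters, sway inertia larger than surge inertia, reversible thrust and no preset input limit. The paths are smooth and closed, and the USV paths are regular and all curved at some common value of the coordinate. For any number of vehicles and any mean pace, we construct a smooth distributed controller that exchanges one scalar and drives all path and coordination errors to zero exponentially from every initial state. The virtual coordinate converges to a time law within any given $\delta$ of a uniform schedule. This law contains brief common slowdowns, in each of which one USV exchanges bow and stern. Neither device can be dropped in general. For every hull and pace there is an open set of paths on which no controller with bounded velocities and inputs attains a constant pace. On these paths the yaw acceleration of order $\delta^{-2}$ used here is optimal among time laws of at most twice the nominal pace. On paths of nonvanishing curvature, a fleet that stays bow-first has an actuator-independent speed limit if and only if its speed profiles are not all proportional.

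**Index Terms**—Cross-domain coordination, path navigation, underactuated vessels, virtual coordinate, fundamental limits.

## I. Introduction

A common way to coordinate dissimilar vehicles is to give each one a parameterized path and to synchronize the path parameters [2]. Guiding vector fields turn the parameter into a virtual coordinate, which yields global convergence for single-integrator robots and teams [3], [4]. Hu *et al.* [1] brought this approach to cross-domain unmanned systems (CDUSs) of UAVs and USVs and tested it on a lake. In their architecture, an upper level generates velocity commands from one exchanged scalar and a lower level tracks them. The USV regulator must track both surge and sway without a sway actuator, and it divides by the surge velocity. Whether the commanded motion can be executed is not examined.

The literature on underactuated vessels deals with this question in several ways. Global tracking is available when the reference is already a trajectory of the model [5], [6]. General position references can be tracked up to a small residual error [7]. One may also control a displaced point, such as a hand position [8] or a velocity-dependent point without sideslip [9]. Exact path following has been proved under curvature bounds for one vessel [10] and for a formation of two [11], and the flatness of the model is studied in [12]. None of these works decides whether a fleet can hold a prescribed formation exactly on prescribed paths.

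For one vehicle, the timing along the path can act as an extra input for the internal dynamics [13], [14]. A coordinated fleet has only one timing, however many sideslip angles must be kept under control. We show that this single freedom is enough. For the model of [1] under Assumptions 1–3 below, with no preset input limit, the contributions are as follows.

1. Every fleet can be coordinated exactly at every mean pace, with global exponential convergence and one transmitted scalar (Theorem 1). The timing deviates from a uniform schedule by an arbitrarily small $\delta$. No upper bound on curvature, speed or fleet size is needed.
2. On an explicit open set of paths, the constant pace required in [1] is unattainable with bounded velocities and inputs, whatever the controller (Theorem 2). On these paths our yaw acceleration has the optimal order $\delta^{-2}$ among time laws of at most twice the nominal pace.
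3. On paths of nonvanishing curvature, a bow-first fleet can reach arbitrarily high paces exactly when its speed profiles are proportional. Otherwise it has an explicit speed limit, although no single vessel has one (Theorem 3).

The tracking layer combines known tools: a heading–translation cascade as in [6], Gramian feedback [15] and linear consensus [16]. The new part is the construction of the motion to be tracked, together with the converse results.

Section II gives the model and the problems. Section III proves the results, Section IV works out examples, and Section V concludes.

*Notations:* We write $\mathbf e(\psi)=(\cos\psi,\sin\psi)^{\mathsf T}$ and $\mathbf n(\psi)=(-\sin\psi,\cos\psi)^{\mathsf T}$. A dot denotes $d/dt$, and a prime denotes $d/d\omega$.

## II. Preliminaries

### A. Cross-Domain Unmanned Systems

We use the models of [1]. USV $i\in\mathcal V_1=\{1,\dots,n\}$ has position $q_i\in\mathbb R^2$, real-valued heading $\psi_i$, and surge, sway and yaw velocities $u_i,v_i,r_i$. These obey

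$$\dot q_i=u_i\mathbf e(\psi_i)+v_i\mathbf n(\psi_i),\qquad \dot\psi_i=r_i,\qquad \dot v_i=-\beta_iv_i-\alpha_iu_ir_i, \tag{1}$$

$$\dot u_i=\epsilon_{i1}u_i+\epsilon_{i2}v_ir_i+\epsilon_{i3}\tau_{i,u},\qquad \dot r_i=\epsilon_{i4}r_i+\epsilon_{i5}\tau_{i,r}, \tag{2}$$

with inputs $\tau_{i,u},\tau_{i,r}\in\mathbb R$. Each UAV $j$ in a finite set $\mathcal V_2$ obeys $\ddot q_j=\tau_j\in\mathbb R^3$. A motion is *admissible* if it exists for all $t\ge0$ and has bounded velocities and inputs.

**Assumption 1.** For every USV, $0<\alpha_i<1$, $\beta_i>0$ and $\epsilon_{i3}\epsilon_{i5}\ne0$.

Here $\alpha_i$ is the ratio of surge inertia to sway inertia. Put $\mu_i=1-\alpha_i$. By (2), we may treat $\dot u_i$ and $\dot r_i$ as the inputs.

### B. Multi-Vehicle Path Following

Throughout, each vehicle has a smooth path $f_i$, all paths have a common period $T$, and the USV paths are regular. For a USV we can therefore write

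$$f_i'(\omega)=e^{\ell_i(\omega)}\,\mathbf e(\chi_i(\omega)),$$

with $\ell_i$ and $\chi_i'$ smooth and $T$-periodic. The curvature vanishes exactly where $\chi_i'$ does. Prescribed parametric displacements $\Delta_{i,j}=\Delta_i-\Delta_j$ are absorbed by replacing $f_i$ with $f_i(\cdot+\Delta_i)$.

**Assumption 2.** There is a value $\omega$ with $\chi_i'(\omega)\neq0$ for all $i\in\mathcal V_1$.

This holds for all displacements if each $\chi_i'$ has a nowhere dense zero set. In particular, it holds for real-analytic paths, including the circles and Lissajous curves of [1].

**Assumption 3.** The communication digraph, with neighbor sets $\mathcal N_i$, has a directed spanning tree.

**Definition 1** (Coordinated navigation [1]). Each vehicle carries a locally absolutely continuous virtual coordinate $\omega_i(t)$. For a pace $\nu>0$, the objectives as $t\to\infty$ are:

1. *Path convergence:* $q_i-f_i(\omega_i)\to0$.
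2. *Path maneuvering:* $\dot\omega_i\to\nu$.
3. *Coordination:* $\omega_i-\omega_j\to0$.

The pace $-1$ used in [1] corresponds to reversing and rescaling the parameter.

### C. The Sideslip Equation

Suppose that $q_i(t)=f_i(\omega(t))$ for all $i$, with $z=\dot\omega>0$. Define the sideslip angle $\gamma_i=\psi_i-\chi_i(\omega)$. Then

$$u_i=ze^{\ell_i}\cos\gamma_i,\qquad v_i=-ze^{\ell_i}\sin\gamma_i,\qquad r_i=z(\chi_i'+\gamma_i'). \tag{3}$$

With $\omega$ as the independent variable, the sway equation in (1) becomes

$$\mu_i\gamma_i'\cos\gamma_i+\frac{z'}{z}\sin\gamma_i=Z_i(\omega,z,\gamma_i), \tag{4}$$

where

$$Z_i(\omega,z,\gamma)=b_i\cos\gamma-\Big(\frac{\beta_i}{z}+\ell_i'\Big)\sin\gamma,\qquad b_i=\alpha_i\chi_i'.$$

Equation (4) is singular at broadside, where $\cos\gamma_i=0$. It is invariant under $\gamma_i\mapsto\gamma_i+\pi$. For any constant $\bar z>0$ it is equivalent to

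$$\mu_ix_i'=(z/\bar z)^{1/\mu_i}Z_i(\omega,z,\gamma_i),\qquad x_i=(z/\bar z)^{1/\mu_i}\sin\gamma_i. \tag{5}$$

**Definition 2.** A *gait* is a tuple $(z,\gamma_1,\dots,\gamma_n)$ of locally Lipschitz functions of $\omega$, with $z>0$, satisfying (4) almost everywhere for all $i$. It is *periodic* if it is smooth on $\mathbb R$ and, for some positive integer multiple $P$ of $T$,

$$z(\omega+P)=z(\omega),\qquad \gamma_i(\omega+P)-\gamma_i(\omega)\in\pi\mathbb Z.$$

Its *time law* $\sigma$ solves $\dot\sigma=z(\sigma)$ with $\sigma(0)=0$.

Through (3), a periodic gait defines a smooth motion with $q_i^*(t)=f_i(\sigma(t))$. We mark the variables of this motion with stars. They have a common period $P^*$ in time, with the headings taken modulo $2\pi$.

### D. Problem Formulation

**Problem 1** (Lower-level tracking). Given a periodic gait, make the fleet converge to it from every initial state, with each vehicle transmitting one scalar.

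**Problem 2** (Upper-level timing). Given $\nu,\delta>0$, find a periodic gait with $|\sigma(t)-\nu t|\le\delta$ for all $t$.

All vehicles share the same $\sigma$. Hence a solution of Problem 2 changes neither the paths nor the sequence of formations through which the fleet passes.

## III. Main Technical Results

### A. Distributed Tracking of a Gait

Fix a periodic gait, and drop the USV index. With $\xi=(q,u,v)\in\mathbb R^4$, we have $\dot\xi=A(\psi,r)\xi+B\dot u$, where

$$A(\psi,r)=\begin{bmatrix}0_{2\times2}&\mathbf e(\psi)&\mathbf n(\psi)\\0&0&0\\0&-\alpha r&-\beta\end{bmatrix},\qquad B=(0,0,1,0)^{\mathsf T}.$$

Let $\Psi$ be the transition matrix of $A^*(t)=A(\psi^*(t),r^*(t))$, and set

$$W(t)=\int_t^{t+4P^*}e^{t-s}\,\Psi(t,s)BB^{\mathsf T}\Psi(t,s)^{\mathsf T}ds,\qquad K=B^{\mathsf T}W^{-1}.$$

Each vehicle transmits a scalar $\theta_i$, and the controller is

$$
\begin{aligned}
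\dot\theta_i&=1+\sum_{k\in\mathcal N_i}(\theta_k-\theta_i),\qquad \omega_i=\sigma(\theta_i),&&i\in\mathcal V_1\cup\mathcal V_2,\\
\dot r_i&=\dot r_i^*-2(r_i-r_i^*)-(\psi_i-\psi_i^*),&&i\in\mathcal V_1,\\
\dot u_i&=\dot u_i^*-K_i\,(\xi_i-\xi_i^*),&&i\in\mathcal V_1,\\
\tau_j&=\ddot q_j^*-2(\dot q_j-\dot q_j^*)-(q_j-q_j^*),&&j\in\mathcal V_2.
\end{aligned}\tag{6}
$$

Each vehicle evaluates its starred functions and its gain at its own $\theta$.

**Lemma 1.** Under Assumptions 1 and 3, the controller (6) is well defined and smooth, and every closed-loop motion is admissible. For each motion there is a constant $t_0$ such that

$$q_i-f_i(\omega_i),\qquad \omega_i-\sigma(t+t_0),\qquad \dot\omega_i-\dot\sigma(t+t_0)$$

tend to zero exponentially. The same holds for $u_i-u_i^*(t+t_0)$, $i\in\mathcal V_1$.

*Proof.* First, $r^*\not\equiv0$. Otherwise the periodic function $v^*$ would vanish by (1), and a regular closed path would lie on a line.

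Suppose that $W(t)$ is singular. Then a nonzero solution $\lambda=(\lambda_q,\lambda_u,\lambda_v)$ of $\dot\lambda=-A^{*\mathsf T}\lambda$ has $\lambda_u=0$ over four consecutive periods. The Cayley–Hamilton theorem for the invertible monodromy matrix gives $\lambda_u\equiv0$ on $\mathbb R$. Thus $\lambda_q$ is constant, and

$$\lambda_q^{\mathsf T}\mathbf e(\psi^*)=\alpha r^*\lambda_v,\qquad \dot\lambda_v=\beta\lambda_v-\lambda_q^{\mathsf T}\mathbf n(\psi^*).$$

By the second equation, $\lambda_v$ is a periodic function plus a multiple of $e^{\beta t}$. By the first, that multiple is zero. Differentiating gives $\ddot\lambda_v=\beta\dot\lambda_v+\alpha r^{*2}\lambda_v$. Multiplying by $\lambda_v$ and integrating over a period, we obtain

$$\int_0^{P^*}\big(\dot\lambda_v^2+\alpha r^{*2}\lambda_v^2\big)\,dt=0.$$

Hence $\lambda_v\equiv0$ and then $\lambda_q=0$, a contradiction. So $W$ is smooth, periodic and positive definite.

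Differentiation gives $\dot W\succeq A^*W+WA^{*\mathsf T}+W-BB^{\mathsf T}$. Therefore $V=y^{\mathsf T}W^{-1}y$ satisfies $\dot V\le-V$ along $\dot y=(A^*-BK)y$.

Under Assumption 3, the Laplacian has a simple zero eigenvalue, and its other eigenvalues have positive real parts [16]. Thus all $\theta_i-t$ converge exponentially to one constant $t_0$.

The starred functions and $K$ are globally Lipschitz. Relative to the reference at time $t+t_0$, the heading and UAV errors therefore obey stable linear equations with exponentially decaying inputs. The error $y=\xi-\xi^*(t+t_0)$ then satisfies

$$\dot y=(A^*-BK)(t+t_0)\,y+E_1(t)y+E_2(t),$$

with $E_1,E_2$ decaying exponentially. This linear equation has no finite escape, and $V$ shows that $y\to0$ exponentially. All claims follow. ∎

This solves Problem 1. Problem 2 is easy when no vessel has to brake faster than its sway decays, as the next lemma shows.

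**Lemma 2.** Let Assumption 1 hold, and let $z>0$ be smooth and $T$-periodic. Suppose that $\beta_i/z+\ell_i'+z'/z>0$ everywhere for all $i$. Then $z$ belongs to a periodic gait with all $|\gamma_i|<\pi/2$.

*Proof.* Equation (4) reads $\mu_i\gamma_i'=b_i-(\beta_i/z+\ell_i'+z'/z)\tan\gamma_i$. The interval $[-\bar\gamma,\bar\gamma]$ is forward invariant when $\bar\gamma<\pi/2$ is close to $\pi/2$. Hence the period map has a fixed point. ∎

### B. A Gait for Every Fleet and Every Pace

While the fleet cruises at $z\equiv\nu$, represent $\gamma_i$ modulo $\pi$ in $(-\pi/2,\pi/2)$. Then $s_i=\sin\gamma_i$ obeys

$$s_i'=G_i(\omega,s_i):=Z_i(\omega,\nu,\arcsin s_i)/\mu_i. \tag{7}$$

Call $h_i=|s_i|^{\mu_i}$ the *height* of vessel $i$.

The idea of the construction is as follows. By (5), every $x_i$ is nearly constant during a fast change of $z$. Lowering $z$ thus turns all vessels toward broadside, and vessel $i$ arrives there when $z=\nu h_i$. The highest vessel arrives first and can pass through. When $z$ is restored, that vessel has exchanged bow and stern, so that $s_i$ has become $-s_i$, while the others are back in their former states.

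We call the jump $s_i\mapsto-s_i$ a *flip*. Since only the highest vessel can flip, the vessels must take turns. Lemmas 3–5 arrange the turns periodically, and Lemma 6 realizes them by an exact smooth motion. Assumptions 1 and 2 are in force throughout this subsection.

After shifting the origin, choose $J=[0,3nH]$ with $0<3nH<T$ such that no $G_i(\omega,0)=b_i/\mu_i$ vanishes on $J$. Choose $C>0$ such that

$$|G_i(\omega,s)-G_i(\omega,0)|\le C|s|\quad\text{for } |s|\le\tfrac12 .$$

Let $L_0>0$ be smooth and $T$-periodic with $L_0'>CL_0$ on $[3nH,T]$. For a small $\eta>0$, put

$$L=\eta L_0,\qquad c_i=L^{1/\mu_i}<\tfrac12.$$

The *band* of vessel $i$ is the region $|s_i|\le c_i$, which is the region $h_i\le L$. The outward speeds of (7) at its two sides are

$$M_i^\pm=\pm G_i(\omega,\pm c_i)-c_i'.$$

A side is an *exit* at $\omega$ if its outward speed is nonnegative, and an *entry* otherwise. Let $\mathcal E_i$ be the set of $\omega$ at which there is an exit.

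**Lemma 3.** For small $\eta$, at each $d\in\mathcal E_i$ exactly one side is an entry. The solution of (7) that starts there first returns to the boundary of the band at a point $R_i(d)\in\mathcal E_i$, on the exit side. Moreover, $J\subset\mathcal E_i$, and there are $H_0>0$ and $\Lambda\ge1$ such that:

- (a) $R_i$ is injective, $R_i(d+T)=R_i(d)+T$, and $R_i(d)\ge d+H_0$.
- (b) The interval $(d,R_i(d))$ contains no subinterval of $J+T\mathbb Z$ of length $H$.
- (c) If $d,\tilde d$ and their $l$-th iterates lie in $J$, then $|R_i^l(d)-R_i^l(\tilde d)|\ge|d-\tilde d|/\Lambda$.

*Proof.* Outside $J+T\mathbb Z$ we have

$$M_i^++M_i^-\le 2c_i\big(C-L_0'/(\mu_iL_0)\big)<0.$$

On $J$ we have $M_i^\pm=\pm G_i(\omega,0)+O(c_i)$, so the two speeds are nonzero and of opposite signs for small $\eta$. Hence there is always an entry, and $J\subset\mathcal E_i$.

In the band over $J$, $|G_i|$ is bounded below independently of small $\eta$, while the width of the band tends to zero with $\eta$. This gives (b) and shows that the return occurs. A solution arriving from the interior has nonnegative outward speed, so it arrives at the exit.

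The exit side is unique. Following (7) backward from it recovers $d$ as the preceding contact with the boundary, so $R_i$ is injective. Periodicity is inherited from (7).

The set $\mathcal E_i$ is compact modulo $T$, so the inward speed at departure has a positive lower bound. Solutions in the band have bounded first and second derivatives, and for fixed $\eta$ the width is bounded below. These facts give $H_0$.

On $J$, solutions cross both sides transversally and preserve their order. Thus $\{d\in J:R_i(d)\in J\}$ is a compact interval on which $R_i$ is smooth with positive derivative. By (a), only finitely many iterates occur in (c), and (c) follows. ∎

Fix such an $\eta$. A *schedule* for vessel $i$ is a sequence of closed intervals $[\hat d_k,d_k]$, called *visits*, with $\hat d_{k+1}=R_i(d_k)$. Every visit that is not a single point must lie in $J+T\mathbb Z$.

**Lemma 4.** There are schedules on $\mathbb R$ for all vessels, with a common period $P\in T\mathbb N$, such that visits of different vessels are disjoint.

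*Proof.* By Lemma 3(a), some integer $N$ bounds the total number of visits meeting $J$ in any family of schedules. Put

$$g_1=\frac{H}{N+1},\qquad g_{k+1}=\frac{g_k}{8\Lambda N^2}.$$

Choose finite sets $D_i\subset J$ that meet every open subinterval of $J$ of length $g_{n+1}$, and whose forward orbits

$$O_i=\{R_i^l(d):d\in D_i,\ l\ge0\}$$

are pairwise disjoint. This can be done one vessel at a time. Indeed, the earlier orbits are countable and $R_i$ is injective, so only countably many points are forbidden.

Take $(d_1,\dots,d_n)\in\prod_iD_i$, and let vessel $i$ depart at $d_i-T$. Give it the provisional one-point visits $R_i^l(d_i)-T$, $l\ge1$. These are disjoint across vessels.

We now *reset* one vessel in each of $n$ rounds. Put $I_k=[3(k-1)H,3nH]$. Before round $k$ we maintain the following properties:

- Exactly $k-1$ vessels have been reset.
- Visits of different vessels are disjoint up to the end of $J$.
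- All visits meeting $I_k$ are single points.
- Within $I_k$, every visit of a reset vessel is at distance at least $g_k$ from every visit of any other vessel.

By Lemma 3(b), a vessel that has not been reset has a visit in $[3(k-1)H,(3k-2)H]$. Starting from this visit, list the visits of all such vessels in increasing order. One of the first $N$ gaps has length at least $g_1$, since otherwise $J$ would contain $N+1$ visits.

Let $\hat d<(3k-1)H$ be the left end of this gap, and let $i$ be the vessel that visits there. By the separation property, no other vessel has a visit in $[\hat d,\hat d+g_k)$. This interval ends before $3kH$.

We reset vessel $i$ by extending its visit to $[\hat d,d]$ with $d\in D_i\cap(\hat d,\hat d+g_k)$, and replacing its later visits by $R_i^l(d)$, $l\ge1$. Call $d$ *bad* if some $R_i^l(d)\in J$ lies within $g_{k+1}$ of a visit of another vessel in $I_k$.

By Lemma 3(c), the bad values are covered by at most $N^2$ intervals of length $2\Lambda g_{k+1}$. Their total length is at most $g_k/4$. The rest of $(\hat d,\hat d+g_k)$ therefore contains an interval of length at least

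$$\frac{3g_k}{4(N^2+1)}>g_{k+1}.$$

This interval contains a point of $D_i$, which we take as $d$. The four properties then hold for $k+1$.

After round $n$, each vessel has a new departure $d_i^+\in D_i$, and all its later visits lie in $O_i$. The visits are thus disjoint beyond $J$ as well. Fixing the choices made above defines a map $(d_i)\mapsto(d_i^+)$ of the finite set $\prod_iD_i$ into itself. This map has a cycle. Repeating the cycle, one step per lap, gives the required schedules. ∎

**Lemma 5.** There are $P$-periodic functions $s_i$ with $|s_i|\le c_i$ that solve (7) apart from finitely many flips per period. At every flip of vessel $i$, we have $h_i>0$ and $h_i>h_j$ for all $j\ne i$. Each vessel has a flip in $J$.

*Proof.* Between visits, follow the solution that defines $R_i$, along which $h_i<L$. At a one-point visit, flip from the exit to the entry. There $h_i=L>h_j$ by disjointness.

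On a longer visit $[\hat d,d]$, the other vessels satisfy $h_j\le(1-\kappa)L$ for some $\kappa\in(0,1)$. Divide the visit into short intervals $[\omega^-,\omega^+]$. On each one, let $s^{\rm in}$ be the solution leaving the entry at $\omega^-$, and let $s^{\rm out}$ be the solution reaching the exit at $\omega^+$.

For a fine subdivision, these two solutions have opposite signs and heights above $(1-\kappa)L$. By transversality, each lies in the open band except at its defining endpoint. Hence $|s^{\rm in}|-|s^{\rm out}|$ changes sign, and $s^{\rm in}=-s^{\rm out}$ at some interior point.

Flip at $\omega^-$, follow $s^{\rm in}$ to that point, flip again, and follow $s^{\rm out}$. A final flip at $d$ ends the visit. The last claim follows from Lemma 3(b). ∎

**Lemma 6.** For all small $w>0$ there is a periodic gait with $\int_0^Pd\omega/z=P/\nu$ and the following properties.

- $z$ equals a constant $\bar z=\nu+O(w)$ outside a fixed number of intervals of length $w$ per period.
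- $z_{\min}\le z\le\bar z$, where $z_{\min}>0$ does not depend on $w$.
- $z'$ and $\gamma_i'$ are $O(w^{-1})$, and $\gamma_i''$ is $O(w^{-2})$.

*Proof.* Shift the origin so that $0$ is not a flip, and work on $[0,P]$. The flips of Lemma 5 occur at distinct points, because the flipping vessel is strictly highest.

*Parameters.* For each vessel, mark one flip lying in a translate of the window $J$. Let $p=(p_1,\dots,p_n,\bar z)$ be close to $p^0=(0,\dots,0,\nu)$. Displace the marked flip of vessel $i$ by $p_i$, and replace $\nu$ by $\bar z$ in (7). Start from the values $s_i(0)$ of Lemma 5, keep the flips instantaneous, and define

$$F_0(p)=\big(s(P)-s(0),\ P/\bar z-P/\nu\big)\in\mathbb R^{n+1}.$$

On a small ball around $p^0$, the strict height inequalities persist and $F_0$ is smooth. Also $F_0(p^0)=0$.

Delaying a flip from $s$ to $-s$ changes the state just after it at the rate $-G_i(\omega,s)-G_i(\omega,-s)$. At a marked flip this is nonzero, because $G_i$ has one sign in the band over $J$. The later scalar flows and flips multiply it by nonzero factors, and the other vessels are unaffected. The last component of $F_0$ depends only on $\bar z$ and has nonzero derivative. Thus $D=DF_0(p^0)$ is triangular and invertible.

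*Smooth flips.* Replace each flip, located at $\zeta$, by the window $[\zeta,\zeta+w]$. Let $\rho=\rho_0((\omega-\zeta)/w)$, where $\rho_0:[0,1]\to[0,1]$ is smooth, equals $0$ near $0$, and equals $1$ near $1$.

We integrate the differential equations in (5) from $x(0)=s(0)$, with $z$ and $\gamma$ given as functions of $x$. Outside the windows, put $z=\bar z$ and $\gamma_j=\arcsin x_j$. In a window of vessel $i$, let $\varsigma=\operatorname{sgn}x_i$ and put

$$
\begin{aligned}
\gamma_i&=(1-\rho)\arcsin x_i+\rho\,(\varsigma\pi-\arcsin x_i),\\
z&=\bar z\,(x_i/\sin\gamma_i)^{\mu_i},\\
\gamma_j&=\arcsin\big(x_j(\bar z/z)^{1/\mu_j}\big),\qquad j\ne i .
\end{aligned}\tag{8}
$$

Since $|x_i|\le\varsigma\sin\gamma_i\le1$, we have $|x_i|^{\mu_i}\le z/\bar z\le1$. Therefore (8) is smooth in $(x,\rho,\bar z)$ wherever $0<|x_i|<1$ and $|x_j|^{\mu_j}<|x_i|^{\mu_i}$ for all $j\neq i$.

By Lemma 5, these conditions hold on a compact neighborhood of the state at the corresponding instantaneous flip. On that neighborhood the right side of (5) is bounded independently of $w$. Hence $x$ changes by $O(w)$ across the window and stays in the neighborhood.

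By construction, $x_j=(z/\bar z)^{1/\mu_j}\sin\gamma_j$ for every $j$, including $j=i$. Thus (4) holds exactly, also at broadside. Near both ends of the window we have $z=\bar z$.

At the right end of the window, $\gamma_i=\varsigma\pi+\arcsin(-x_i)$. Using the invariance of (4) under shifts by $\pi$, we continue with $-x_i$ in place of $x_i$. Restoring the accumulated multiples of $\pi$ gives a smooth gait on $[0,P]$.

*Closing the gait.* Define

$$F_w(p)=\Big(x(P)-x(0),\ \int_0^P\frac{d\omega}{z}-\frac P\nu\Big).$$

This map is continuous in $p$. There are finitely many windows, and the flows between them are Lipschitz. Hence $|D^{-1}(F_w-F_0)|\le C_1w$ uniformly near $p^0$, for some $C_1>0$. On a small enough ball we also have

$$|p-p^0-D^{-1}F_0(p)|\le\tfrac12|p-p^0|.$$

It follows that $p\mapsto p-D^{-1}F_w(p)$ maps the closed ball of radius $2C_1w$ about $p^0$ into itself. Brouwer's theorem gives a zero of $F_w$ in this ball.

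At this zero, $x(P)=x(0)$, and $z=\bar z$ near both ends of $[0,P]$. The gait therefore extends to a periodic one. The derivative bounds follow from (8), because $x'=O(1)$, both $x''$ and $\rho'$ are $O(w^{-1})$, and $\rho''=O(w^{-2})$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $\nu>0$. There is a constant $C_*$ such that, for every $\delta\in(0,1]$, there is a periodic gait with the following properties.

1. For all $t$, $|\sigma(t)-\nu t|\le\delta$ and $0<\dot\sigma(t)\le\nu+\delta$. Moreover, $|\dot\sigma-\nu|\le\delta$ except during a fraction at most $\delta$ of each period.
2. For every USV, $|\dot u_i^*|\le C_*/\delta$ and $|\dot r_i^*|\le C_*/\delta^2$.
3. Under the controller (6), the motion from every initial state is admissible and meets Objectives 1 and 3 exponentially. In addition, $\omega_i(t)-\sigma(t+t_0)\to0$ exponentially for some constant $t_0$.

*Proof.* Take the gait of Lemma 6. The function $\int_0^\omega(1/z-1/\nu)$ is periodic and $O(w)$, so $\sigma(t)-\nu t=O(w)$. The time spent in the windows during one period is also $O(w)$. By (3), $\dot u_i^*=O(w^{-1})$ and $\dot r_i^*=O(w^{-2})$. Choose $w$ to be a small fixed multiple of $\delta$, and apply Lemma 1. ∎

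**Remark 1.** The gait is computed beforehand from all paths and hull parameters, and only its execution is distributed. The scalars $\theta_i$ receive no feedback from the path errors. Collisions during the transient are not addressed.

**Remark 2.** Lemmas 3–6 use only three facts about the $Z_i$. They are smooth and periodic in $\omega$, they change sign under $\gamma\mapsto\gamma+\pi$, and all $Z_i(\omega,\nu,0)$ are nonzero at some common $\omega$. Subject to the last condition, the gait therefore still exists when $-\beta_iv_i$ is replaced by any smooth side force with $Y_i(q,-u,-v,\psi+\pi)=-Y_i(q,u,v,\psi)$. Lemma 1 is not claimed for such forces.

### C. Necessity and Cost of Retiming

Consider one USV satisfying Assumption 1, drop its index, and put $a=\beta/\nu+\ell'$. The inequality $a<0$ means that, at constant pace, the speed must fall at a relative rate greater than $\beta$.

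**Definition 3.** The path has a *braking turn* at pace $\nu$ if there are $\zeta_0<\zeta_1<\zeta_2$ such that:

- (i) $a>0$ on $[\zeta_0,\zeta_1)$ and $a<0$ on $(\zeta_1,\zeta_2]$;
- (ii) $\chi'>0$ on $[\zeta_0,\zeta_2]$, and $\chi$ increases by more than $\pi\mu/(2\alpha)$ on each of the two subintervals;
- (iii) $b(\zeta_1)^2+4\mu a'(\zeta_1)<0$.

By (iii), the zero of $a$ is simple, so these conditions are open in the $C^3$ topology on paths. Condition (iii) describes a folded focus in the theory of implicit differential equations [17].

**Lemma 7.** Suppose that an admissible motion of a fleet meets Objectives 1 and 3, and that $0<z_-\le\dot\omega_1\le z_+$ for large $t$. For large $k$, define $t_k$ by $\omega_1(t_k)=kT$. Then every sequence $k\to\infty$ has a subsequence along which $\omega_1(t_k+\cdot)-kT$ and the shifted USV states converge locally uniformly, with headings taken modulo $2\pi$. The limit is the motion of a gait on $\mathbb R$ with $z_-\le z\le z_+$.

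*Proof.* The shifted functions are uniformly Lipschitz, so the Arzelà–Ascoli theorem applies. The limit satisfies (1) and $q_i=f_i(\omega)$. Its pace $z=e^{-\ell_1}\sqrt{u_1^2+v_1^2}$ is Lipschitz and inherits the bounds. ∎

**Lemma 8.** On a braking turn there is no sequence of gaits $(z_k,\gamma_k)$ on $[\zeta_0,\zeta_2]$ with $z_k\le2\nu$ such that

$$(z_k-\nu)\sin\gamma_k\to0\ \text{ uniformly},\qquad \int_I\frac{d\omega}{z_k}\to\frac{|I|}{\nu}\ \text{ for every subinterval } I. \tag{9}$$

*Proof.* Suppose there is such a sequence. Put $\vartheta_k=(z_k/\nu)^{1/\mu}$ and $x_k=\vartheta_k\sin\gamma_k$. Since $\mu<1$, both $z^{1/\mu}$ and $z^{1/\mu-1}$ are continuous on $[0,2\nu]$. Thus (5) and (9) give, uniformly,

$$x_k=\sin\gamma_k+o(1),\qquad \mu x_k'=\vartheta_kb\cos\gamma_k-a\sin\gamma_k+o(1).$$

Along a subsequence, $x_k\to x$ uniformly and $\vartheta_k\to\vartheta$ weak-$*$ in $L^\infty$. We have $|x|\le1$, and $\vartheta=1$ wherever $x\ne0$. Jensen's inequality for $y\mapsto y^{-1/\mu}$, together with (9), gives $\vartheta\ge1$. Moreover,

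$$|\mu x'+ax|\le2^{1/\mu}\,b\sqrt{1-x^2}\quad\text{almost everywhere.}$$

Suppose that $|x|=1$ at an interior point. Integrating this inequality shows that $x$ is differentiable there with $\mu x'=-ax$. The point is an extremum, so $a=0$. Hence $|x|<1$ on $(\zeta_0,\zeta_2)\setminus\{\zeta_1\}$.

On an open interval where $|x|<1$, subtract multiples of $\pi$ from $\gamma_k$ and pass to a further subsequence. The limit $\gamma$ takes values in $(-\pi/2,\pi/2)$, has $|\sin\gamma|=|x|$, and solves

$$\mu\gamma'=\vartheta b-a\tan\gamma. \tag{10}$$

Suppose that $|x(\zeta_1)|=1$. Just to the left of $\zeta_1$ we then have $\vartheta=1$, so the graph of $\gamma$ is an orbit of the planar field

$$(\mu\cos\gamma,\ b\cos\gamma-a\sin\gamma).$$

This orbit converges to an equilibrium $(\zeta_1,\pm\pi/2)$ within the half-plane $\omega<\zeta_1$. The Jacobian at the equilibrium is

$$\mp\begin{bmatrix}0&\mu\\a'&b\end{bmatrix},$$

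and its eigenvalues are nonreal by (iii). In suitable linear coordinates, the polar angle near the equilibrium therefore turns at a rate bounded away from zero. A converging orbit cannot remain in a half-plane. Hence $|x(\zeta_1)|<1$, and (10) holds on all of $(\zeta_0,\zeta_2)$.

Because $\vartheta b\ge b>0$, $\gamma$ cannot pass from nonnegative to negative values. If $\gamma(\zeta_1)<0$, then $\gamma\in(-\pi/2,0)$ and $\mu\gamma'\ge b$ on $(\zeta_0,\zeta_1)$. If $\gamma(\zeta_1)\ge0$, then $\gamma\in[0,\pi/2)$ and $\mu\gamma'\ge b$ on $(\zeta_1,\zeta_2)$. In either case, (ii) forces $\gamma$ to increase by more than $\pi/2$ within a range of length $\pi/2$. This is a contradiction. ∎

**Theorem 2.** Let a USV satisfy Assumption 1, and let its path have a braking turn at pace $\nu$. There are $\delta_0,c_*>0$, depending only on the hull, the path and $\nu$, with the following properties.

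1. No admissible motion satisfies both $q-f(\omega)\to0$ and $\limsup_{t\to\infty}|\dot\omega-\nu|<\delta_0$. In particular, no controller meets Objectives 1 and 2 by an admissible motion, from any initial state.
2. Let $0<\delta<\delta_0$. Every motion $q(t)=f(\sigma(t))$, $t\in\mathbb R$, with locally bounded inputs, $0<\dot\sigma\le2\nu$ and $|\sigma(t)-\nu t|\le\delta$ satisfies $\|\dot r\|_\infty\ge c_*/\delta^2$.

*Proof.* 1) Uniform convergence $z_k\to\nu$ implies (9). By Lemma 8, there is therefore $\delta_0\in(0,\nu)$ such that no gait on $[\zeta_0,\zeta_2]$ has $|z-\nu|\le\delta_0$. Lemma 7, applied to this vessel alone, gives the claim.

2) Suppose that the claim fails however $c_*$ and $\delta_0$ are decreased. Then there are motions with $\delta_k\to0$ and $\delta_k^2\|\dot r_k\|_\infty\to0$. They satisfy the second condition in (9), so it suffices to prove the first.

Take arbitrary times $t_k$, and rescale by $t=t_k+\delta_ks$. The functions $x_k=(z_k/\nu)^{1/\mu}\sin\gamma_k$ and $\chi(\sigma_k)$ are uniformly Lipschitz in $t$. Along a subsequence, and uniformly on bounded $s$-intervals, $x_k$ therefore tends to a constant $\bar x$, and

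$$\gamma_k=\gamma_k(t_k)+\varrho_ks+o(1),\qquad \varrho_k=\delta_kr_k(t_k).$$

The timing bound gives

$$\Big|\int_0^S(z_k-\nu)\,ds\Big|\le2\qquad\text{for every } S>0. \tag{11}$$

Suppose that $|\varrho_k|$ is bounded away from zero along a subsequence. Then $\sin\gamma_k$ has a zero in a fixed bounded interval, so $\bar x=0$. For any small $\kappa>0$, the subset of $[0,S]$ where $|\sin\gamma_k|\le\kappa$ has measure $O(\kappa)$ for large $k$. Outside that subset, $z_k\to0$ uniformly. Hence $\int_0^Sz_k\,ds\to0$, which contradicts (11) for $S>2/\nu$.

So $\varrho_k\to0$, and along a further subsequence $\sin\gamma_k$ tends locally uniformly to a constant. If this constant is nonzero, then $z_k=\nu(x_k/\sin\gamma_k)^\mu$ also tends to a constant, which equals $\nu$ by (11). In either case $(z_k-\nu)\sin\gamma_k\to0$ at $t_k$. The times were arbitrary, and the argument applies to every subsequence. Thus the convergence is uniform, contradicting Lemma 8. ∎

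**Remark 3.** Theorem 1 of [1] asserts all three objectives without excluding braking turns. By Theorem 2, that assertion cannot hold with bounded velocities and inputs, even for a different regulator. On a braking turn, the pace error can be made small in mean $L^p$ for every finite $p$ by Theorem 1, but not uniformly.

### D. The Speed Limit of a Bow-First Fleet

Call an admissible motion *bow-first* if it meets Objectives 1 and 3 and if, for large $t$, all $u_i\ge0$ and $\dot\omega_1$ lies between two positive constants. The timing is otherwise free.

For two USVs $i,j$, let $\varphi$ be $\ell_i-\ell_j$ minus its mean, and put $\Phi(\omega)=\int_0^\omega\varphi$.

**Theorem 3.** Let Assumptions 1 and 3 hold, and let every USV path have nowhere vanishing curvature.

1. If $\|f_i'\|/\|f_j'\|$ is constant for all pairs of USVs, then every mean pace is attained by a bow-first motion, from every initial state.
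2. If this ratio is not constant for some pair $i,j$, then every bow-first motion satisfies

$$\limsup_{t\to\infty}\frac{\omega_1(t)}{t}\le\frac{T\,C_{ij}}{\int_0^T\varphi^2},\qquad C_{ij}=\sum_{l\in\{i,j\}}\beta_l\Big(2\|\Phi\|_\infty+\frac{\mu_l\|\varphi\|_\infty}{\alpha_l\min|\chi_l'|}\Big). \tag{12}$$

*Proof.* 1) Take $z=\kappa e^{-\ell_1}$, with $\kappa>0$ chosen to give the desired mean pace. Then $\ell_l'+z'/z=0$ for all $l$, and Lemmas 2 and 1 apply.

2) Changing the signs of $\chi_l$ and $\gamma_l$ preserves (4), so we may assume $b_l>0$. Consider a limit gait from Lemma 7. It has $z_-\le z\le z_+$, and we may take $|\gamma_l|\le\pi/2$. Below, $O(1)$ denotes a bound that depends only on $z_\pm$, the hulls and the paths.

Put $U_l=ze^{\ell_l}$ and $X_l=U_l^{1/\mu_l}\sin\gamma_l$. By (4),

$$\mu_lX_l'=b_l\sqrt{U_l^{2/\mu_l}-X_l^2}-\frac{\beta_l}{z}X_l.$$

For a small constant $X_0>0$, the right side has a positive lower bound whenever $X_l\le X_0$. Since $X_l$ is bounded on all of $\mathbb R$, following it backward shows that $X_l\ge X_0$ everywhere. Hence $\gamma_l\in(0,\pi/2]$, and

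$$y_l:=\mu_l\log X_l=\log z+\ell_l+\mu_l\log\sin\gamma_l$$

is $O(1)$. It satisfies $y_l'=b_l\cot\gamma_l-\beta_l/z$.

Let $S=\int_0^{kT}d\omega/z$ be the duration of $k$ laps. Integrating over $[0,kT]$ gives

$$\int b_l\cot\gamma_l=\beta_lS+O(1),\qquad \int|y_l'|\le2\beta_lS+O(1).$$

On $(0,\pi/2]$ we have $0\le-\log\sin\gamma\le\cot\gamma$. Therefore

$$\int|\mu_l\log\sin\gamma_l|\le\frac{\mu_l\beta_lS}{\min b_l}+O(1).$$

The shared pace $z$ cancels in the identity

$$\ell_i-\ell_j=y_i-y_j-\mu_i\log\sin\gamma_i+\mu_j\log\sin\gamma_j.$$

Multiply it by $\varphi=\Phi'$ and integrate over $[0,kT]$. Integrating the $y$-terms by parts, with $\Phi(0)=\Phi(kT)=0$, yields

$$k\int_0^T\varphi^2\le C_{ij}S+O(1).$$

By Lemma 7, for each fixed $k$ the same inequality holds with $S$ replaced by $\liminf_{m\to\infty}(t_{m+k}-t_m)$, where $t_m$ are the lap times of the actual motion. Summing over consecutive blocks and then letting $k\to\infty$ gives

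$$\liminf_{m\to\infty}\frac{t_m}{m}\ge\frac{1}{C_{ij}}\int_0^T\varphi^2,$$

which implies (12). ∎

**Remark 4.** It is argued in [1] that exchanging virtual coordinates removes the need for a homogeneous kernel shared by the vehicles. In the setting of Theorem 3, such a requirement returns for fast bow-first fleets, in the form of a common speed profile. Theorem 1 shows that exchanging bow and stern removes it.

## IV. Examples

### A. Circles and Slow Missions

If $\beta_i/\nu+\ell_i'>0$ everywhere for all $i$, Lemma 2 applies with $z\equiv\nu$. The controller (6) then meets all three objectives of Definition 1. This covers every fleet at a low enough pace. It also covers uniformly parameterized circles at every pace, which are the paths of the lake experiment in [1].

### B. Paths With a Braking Turn

Let $f=(A_1\cos\omega,A_2\sin\omega)$ with $A_1>A_2>0$ and eccentricity $\varepsilon$. Then $\ell'>0$ on $(0,\pi/2)$ and $\ell'<0$ on $(\pi/2,\pi)$, and $\chi$ increases by $\pi/2$ on each of these intervals. At $\omega=\pi/2$ we have $\ell''=-\varepsilon^2$ and $\chi'^2=1-\varepsilon^2$.

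Take $\zeta_0=0$ and $\zeta_2$ slightly below $\pi$. For all large $\nu$, Definition 3 holds with $\zeta_1$ near $\pi/2$, provided that

$$\alpha>\tfrac12,\qquad \varepsilon>\frac{\alpha}{2-\alpha}.$$

For example, a hull with $\alpha=3/4$ cannot follow an ellipse of eccentricity above $0.6$ in this parameterization at a high constant pace, whatever finite input bounds are allowed.

Braking turns exist for every hull satisfying Assumption 1 and every $\nu$. Take $\ell=\kappa\sin2\pi\omega$ with $2\pi\kappa>\beta/\nu$, so that $a$ has a simple downward zero $\zeta_1$. Choose a smooth, positive, $1$-periodic $\chi'$ that is small at $\zeta_1$ and has large integrals on both sides of it, with $\int_0^1\chi'$ an odd multiple of $\pi$. Then $f'(\omega+1)=-f'(\omega)$, so the path is closed, and (i)–(iii) hold.

### C. Two Vessels Abreast

Let $f_1$ have positive, nonconstant curvature $\kappa(\omega)$, and let $f_2=f_1-d\,\mathbf n(\chi_1)$ with $d>0$. Then $\chi_2=\chi_1$, and $\ell_2-\ell_1=\log(1+d\kappa)$ is not constant.

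By Theorem 3, each vessel alone can follow its path bow-first at any mean pace, but together they cannot exceed (12). By Theorem 1, they can hold the same formation exactly at any mean pace if they may exchange bow and stern.

## V. Conclusion

Under Assumptions 1–3 and without preset input limits, one shared virtual coordinate suffices for exact coordinated navigation of any number of UAVs and underactuated USVs at any mean pace. On braking turns, retiming is necessary, and the yaw acceleration used here has the optimal order among time laws of at most twice the nominal pace. On paths of nonvanishing curvature with non-proportional speed profiles, stern-first motion is necessary above an explicit pace. Open cases include fleets in which some vessel is on a straight course at every instant, hulls without fore–aft symmetry, and prescribed actuator limits.
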